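# Fluctuations of Tseng Type Viscosity Methods in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity methods with a $\rho$-contraction converge to a common solution of an inclusion and a fixed point problem, but at no uniform rate. We study the infimum $q(d,\rho)$ of the exponents $q$ for which some method makes $O(\varepsilon^{-q})$ jumps of size $\varepsilon$ on all normalized problems in $\mathbb R^d$, $d\ge2$. Methods are required to depend continuously on the nonexpansive map. We prove that $q(d,\rho)=2$ exactly when $d=2$ or $\rho=0$. We also prove that $\sup_{\rho<1}q(d,\rho)$ lies between constant multiples of $d^{1/3}$ and $d^{1/2}\ln d$. The upper bounds are achieved by the algorithm of Suparatulatorn and Khemphet, read along a sparse sequence of indices that does not depend on the problem.

**Keywords:** inclusion problem; fixed point problem; viscosity approximation method; fluctuation bound; low-rank matrix

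## 1. Introduction

Many models in optimization and signal recovery ask for a point that solves a monotone inclusion and is also fixed by a nonexpansive map. When there are many such points, a viscosity method selects one by means of a contraction. This paper asks how often the approximations must move before they settle.

Let $A$ be monotone and Lipschitz continuous, $B$ maximal monotone, and $S$ nonexpansive. Suppose that $\Omega=(A+B)^{-1}(0)\cap Fix(S)$ is nonempty. Given a $\rho$-Lipschitz map $f$ with $\rho<1$, the task is to approximate the unique point
$$p=P_\Omega f(p).$$

Building on Tseng [2], Moudafi [3], and Gibali and Thong [4], Suparatulatorn and Khemphet [1] gave an algorithm that converges strongly to $p$. Such theorems have no effective rate in general [5]. One can instead bound the number of jumps of size $\varepsilon$, or give a rate of metastability [6].

For constant $f$, the implicit viscosity curve makes $O(\varepsilon^{-2})$ jumps (see [6,7]), although its length can be infinite in the plane (Torralba; see [8]). For general $f$, Körnlein [9] and Kohlenbach and Pinto [10] obtained rates of metastability through recursions whose depth grows as $\varepsilon\to0$ or $\rho\to1$. The closest estimates in form concern nested Galerkin solutions. Feischl [11], Gantumur [12], and Feischl and Niederkofler [13] bound the sum of $N$ squared increments by $O(N^{1-\delta})$, where $\delta$ depends on stability or monotonicity constants. These bounds are all dimension-free.

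Here we fix the dimension $d\ge2$ and study the best jump exponent $q(d,\rho)$ among methods that depend continuously on $S$ (Definition 3). We prove
$$q(2,\rho)=q(d,0)=2,\qquad q(d,\rho)\ge 2+\frac{\rho}{400}\quad(d\ge3),$$
and, with absolute constants $c_0,C_0>0$,
$$c_0\min\{d^{1/3},(1-\rho)^{-1/2}\}\le q(d,\rho)\le\min\{d+1,\ C_0\sqrt d\,\ln d\}.$$
Thus no continuous modification of the algorithm of [1] has a quadratic jump bound once $d\ge3$ and $\rho>0$. On the other hand, the exponent stays bounded as $\rho\to1$, and for large $d$ it is far below the packing bound $d+1$. To our knowledge, none of these bounds was known for general $\rho$.

The main new tool is an inequality for skew-symmetric matrices of low rank (Theorem 1). Several ingredients come from elsewhere. Testing triangular patterns with Hilbert's inequality goes back to Kwapień and Pełczyński [14]. Example 2 is a vertical curve in the Heisenberg group. Kozhevnikov [15] built rough curves of this kind from lacunary series, and Antonelli and Young [16] showed that their dimension can exceed two. Example 3 starts from a low-rank approximation of the triangular matrix, as in Alon, Lee, Shraibman and Vempala [17].

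Section 2 collects the tools. Section 3 proves the upper bounds. Section 4 gives the lower bounds and two applications, and Section 5 describes what remains open.

## 2. Mathematical Preliminaries

Throughout, $d\ge2$, $\rho\in[0,1)$, and $f$ is $\rho$-Lipschitz on $\mathbb R^d$. Put $m=1-\rho$ and $F=I-f$. Then
$$\langle Fx-Fy,x-y\rangle\ge m\|x-y\|^2,\qquad \|Fx-Fy\|\le2\|x-y\|.\tag{1}$$
For a nonempty closed convex set $W$, the fixed point $p_W$ of $P_W\circ f$ is the unique point of $W$ with
$$\langle Fp_W,v-p_W\rangle\ge0\quad\text{for all }v\in W.\tag{2}$$

**Definition 1.** *A sequence $\{u_n\}$ makes $N$ jumps of size $\varepsilon$ if there are $n_0<\dots<n_N$ with $\|u_{n_k}-u_{n_{k-1}}\|\ge\varepsilon$ for $1\le k\le N$.*

**Definition 2.** *Points $p_0,\dots,p_N$ form a chain if $e_{jk}:=\langle Fp_j,p_k-p_j\rangle\ge0$ whenever $j<k$.*

By (2), decreasing sets $W_k$ give a chain $p_{W_k}$. To a chain we attach the matrix
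$$\Delta_{jk}=\langle Fp_j+Fp_k,\ p_k-p_j\rangle.$$
It is skew-symmetric, and expanding the product shows that its rank is at most $2d+2$. By (1), for $j<k$,
$$2e_{jk}+m\|p_k-p_j\|^2\le\Delta_{jk}\le2e_{jk}+2\|p_k-p_j\|^2.\tag{3}$$

For matrices, $\|\cdot\|_s$ is the Schatten $s$-norm and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The next three lemmas are standard. The first is Hilbert's inequality, applied in each coordinate.

**Lemma 1.** [18] *For vectors $u_1,\dots,u_M,v_1,\dots,v_M$ in a Euclidean space,*
$$\Big|\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

**Lemma 2.** [19] *Given $n\ge2$ vectors of norm at most one and $\eta\in(0,1)$, there is a linear map into a Euclidean space of dimension $O(\eta^{-2}\ln n)$ that changes their inner products and squared norms by at most $\eta$.*

**Lemma 3.** *Let $\Sigma,\Sigma'$ be positive semidefinite matrices of trace one, with square roots $R,R'$. Then*

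(i) $\|RR'\|_1^2\le\langle R,R'\rangle$;

(ii) $\|R-R'\|_2^2\le\operatorname{tr}\Sigma(\ln\Sigma-\ln\Sigma')$ *if* $\operatorname{ran}\Sigma\subset\operatorname{ran}\Sigma'$.

**Proof.** For (i), apply Hölder's inequality with exponents $4,2,4$ to $R^{1/2}(R^{1/2}R'^{1/2})R'^{1/2}$. For (ii), sum the inequality $x\ln(x/y)\ge2x-2\sqrt{xy}$ over pairs of eigenvalues of $\Sigma$ and $\Sigma'$, weighted by the squared inner products of the corresponding eigenvectors. $\square$

## 3. Fluctuation Analysis

Fix $L>0$. Let $\mathcal P(d,\rho)$ be the class of problems $(A,B,S,f,x_1)$ on $\mathbb R^d$ that satisfy the following conditions.

**Condition 1.** *$A$ is monotone and $L$-Lipschitz, $B$ is maximal monotone, $S$ is nonexpansive, and $f$ is $\rho$-Lipschitz.*

**Condition 2.** *$\Omega\ne\emptyset$, and $p=p_\Omega$ satisfies $\|x_1-p\|\le1$ and $\|Fp\|\le1$.*

The two inequalities only fix the unit of length.

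**Definition 3.** *A method assigns to every problem in $\mathcal P(d,\rho)$ a sequence converging to $p$. It is stable if, for $A=B=0$ and fixed $f,x_1$, every term depends continuously on $S$ in the uniform distance. The number $q(d,\rho)$ is the infimum of all $q$ for which some stable method makes at most $C\varepsilon^{-q}$ jumps of size $\varepsilon$, with one constant $C$ for all problems and all $\varepsilon\in(0,1]$.*

Some restriction such as stability is needed to exclude the "method" that outputs $p$ at once.

**Condition 3.** *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<a<\beta_n<b<1-\alpha_n$ for constants $a,b$.*

**Algorithm 1** ([1]). Choose $\lambda_1>0$, $\mu\in(0,1)$ and parameters satisfying Condition 3. For $n\ge1$, compute
$$y_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad z_n=y_n-\lambda_n(Ay_n-Ax_n),$$
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\beta_n)x_n+\beta_nSz_n,$$
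$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\}.$$
The quotient is read as $+\infty$ if its denominator vanishes.

**Lemma 4.** [1] *The iterates converge to $p$. Moreover, $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and $\|z_n-y_n\|\le\mu(\lambda_n/\lambda_{n+1})\|x_n-y_n\|$.*

If $A=B=0$, a uniform change of size $\eta$ in $S$ moves $x_n$ by at most $n\eta$. Hence Algorithm 1 and each of its fixed subsequences are stable methods.

We begin with the matrix estimate. Call a real skew-symmetric matrix *ordered* if its entries above the diagonal are nonnegative. Write $\Delta_I$ for the principal submatrix on an interval $I$ of indices.

**Lemma 5.** *Let $\Delta$ be ordered, of rank at most $r$, where $r\ge2$. Put $\ell=\lceil10\sqrt r\rceil$ and $T=\lceil40\ln r\rceil$. The indices can be partitioned into at most $M_r=2^{T\ell+1}$ intervals $I$ such that*
$$\sum_I\|\Delta_I\|_1\le\tfrac{39}{40}\|\Delta\|_1.$$

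**Proof.** Indices of zero rows can be removed and later returned to neighboring intervals. So assume that there are none, and that $\|\Delta\|_1=1$. On the range of $\Delta$, the operator $J=\Delta|\Delta|^{-1}$ is orthogonal, is skew-symmetric, and commutes with $|\Delta|$. Therefore the columns $\xi_j$ of $|\Delta|^{1/2}$ satisfy
$$\Delta_{jk}=\langle\xi_j,J\xi_k\rangle,\qquad\sum_j\|\xi_j\|^2=1.$$
Divide $[0,1)$ into consecutive segments of lengths $\|\xi_j\|^2$, and put $u(t)=\xi_j/\|\xi_j\|$ on the $j$th segment. The kernel $\kappa(s,t)=\langle u(s),Ju(t)\rangle$ is skew-symmetric, and it is nonnegative for $s<t$.

For a dyadic interval $Q$, let $\mathbb E_Q$ denote the average over $Q$, and set
$$\Sigma_Q=\mathbb E_Q\,uu^T,\qquad R_Q=\Sigma_Q^{1/2},\qquad R'_Q=JR_QJ^T.$$
Then $\|R_Q\|_2=\|R'_Q\|_2=1$. Level $n$ consists of the dyadic intervals of length $2^{-n}$. We write $\hat Q$ for the ancestor of $Q$ that lies $\ell$ levels above it.

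**Claim 1.** *At some level $n\in\{\ell,2\ell,\dots,T\ell\}$, the mean of $\|R_Q-R_{\hat Q}\|_2^2$ is at most $1/40$.*

Let $E_n\in[0,\ln r]$ be the mean of $-\operatorname{tr}\Sigma_Q\ln\Sigma_Q$ over level $n$. Since $\Sigma_{\hat Q}$ is the mean of $\Sigma_Q$ over its descendants at that level, $E_{n-\ell}-E_n$ is the mean of $\operatorname{tr}\Sigma_Q(\ln\Sigma_Q-\ln\Sigma_{\hat Q})$. One of these $T$ differences is at most $(\ln r)/T$. Now apply Lemma 3(ii).

**Claim 2.** *If $Q_1,\dots,Q_M$ are consecutive intervals of one level, and $R_i=R_{Q_i}$, $R'_i=R'_{Q_i}$, then*
$$\sum_{i\ne j}\frac{\langle R_i,R'_j\rangle}{|i-j|}\le\pi\sqrt r\,M.\tag{4}$$

On $Q_i$, define $\tilde u=R_i^{+}u$, where $R_i^+$ is the pseudoinverse. Put $\tilde\kappa(s,t)=\langle\tilde u(s),J\tilde u(t)\rangle$. Since $\mathbb E_{Q_i}u\tilde u^T=R_i$,
$$\langle R_i,R'_j\rangle=\mathbb E_{Q_i\times Q_j}\,\kappa\tilde\kappa\le\mathbb E_{Q_i\times Q_j}\,|\kappa|\Big(\frac{\sqrt r}2+\frac{\tilde\kappa^2}{2\sqrt r}\Big).$$
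For $i\neq j$, the sign condition gives $|\kappa|/|i-j|=\kappa/(j-i)$ on $Q_i\times Q_j$. Let
$$v_i=\mathbb E_{Q_i}u,\qquad w_i=\mathbb E_{Q_i}\,u\otimes\tilde u\otimes\tilde u.$$
The left side of (4) is then at most
$$\frac{\sqrt r}2\sum_{i\ne j}\frac{\langle v_i,Jv_j\rangle}{j-i}+\frac1{2\sqrt r}\sum_{i\ne j}\frac{\langle w_i,J^{\otimes3}w_j\rangle}{j-i}.$$
We have $\|v_i\|\le1$. Also, $\mathbb E_{Q_i}\tilde u\tilde u^T$ is an orthogonal projection of rank at most $r$. As $u$ takes unit values,
$$\|w_i\|^2=\mathbb E_{Q_i\times Q_i}\langle u(s),u(t)\rangle\langle\tilde u(s),\tilde u(t)\rangle^2\le\|\mathbb E_{Q_i}\tilde u\tilde u^T\|_2^2\le r.$$
Lemma 1 gives (4).

**Claim 3.** *At the level given by Claim 1, the mean of $\|R_QR'_Q\|_1$ is at most $39/40$.*

Suppose not. By Lemma 3(i) and Jensen's inequality, the mean of $\|R_Q-R'_Q\|_2^2=2-2\langle R_Q,R'_Q\rangle$ is at most $4/40$. By Claim 1 and Minkowski's inequality, the mean of
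$$\epsilon_Q=\|R_Q-R_{\hat Q}\|_2^2+\|R'_Q-R_{\hat Q}\|_2^2$$
is at most $1/40+9/40=1/4$. Choose an ancestor $\hat Q$ whose $M=2^\ell$ descendants $Q_1,\dots,Q_M$ satisfy $\sum_i\epsilon_{Q_i}\le M/4$. For these intervals,
$$\langle R_i,R'_j\rangle=1-\tfrac12\|R_i-R'_j\|_2^2\ge1-\|R_i-R_{\hat Q}\|_2^2-\|R'_j-R_{\hat Q}\|_2^2.$$
Each sum $\sigma_i=\sum_{j\ne i}|i-j|^{-1}$ lies in $[H,2H]$, where $H=\sum_{k=1}^{M-1}1/k\ge\ln M$. So the left side of (4) is at least
$$\sum_i\sigma_i(1-\epsilon_{Q_i})\ge\tfrac12MH\ge5(\ln2)\sqrt r\,M.$$
This contradicts (4), because $5\ln2>\pi$.

We now form the partition. For each $Q$ at this level, group together the indices whose segments lie in $Q$. Every other index has a segment that crosses a dyadic endpoint, and becomes a singleton with zero submatrix. This gives at most $M_r$ intervals.

The operator with kernel $\kappa$ on $L^2(Q)$ is $U^*JU$, where $Ug=\int_Qgu$ and $UU^*=|Q|\Sigma_Q$. Its trace norm is therefore $|Q|\,\|R_QJR_Q\|_1=|Q|\,\|R_QR'_Q\|_1$. The submatrix of the group in $Q$ is its compression to the normalized indicators of the segments. Claim 3 completes the proof. $\square$

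**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Let $r\ge2$ and $N\geq 1$. If $(\Delta_{jk})_{0\le j,k\le N}$ is ordered, has rank at most $r$, and has entries at most one, then*
$$\sum_{k=1}^N\Delta_{k-1,k}\le3\sqrt r\;N^{1-c_1/(\sqrt r\ln r)}.$$

**Proof.** Put $\vartheta=39/40$. We have $\|\Delta\|_1\le\sqrt r\|\Delta\|_2\le2\sqrt rN$. After $t$ rounds of Lemma 5 there are at most $M_r^t$ intervals, and their trace norms total at most $2\sqrt r\vartheta^tN$. The sum of the superdiagonal of a matrix is at most its trace norm, since the shift has operator norm at most one. Hence
$$\sum_k\Delta_{k-1,k}\le M_r^t+2\sqrt r\,\vartheta^tN.$$
Take the largest $t\ge0$ with $(M_r/\vartheta)^t\le N$. Then $M_r^t\le\vartheta^tN$ and $\vartheta^{t+1}\le N^{-\gamma}$, where
$$\gamma=\frac{\ln(1/\vartheta)}{\ln(M_r/\vartheta)}\ge\frac{c_1}{\sqrt r\ln r}.$$
Finally, $(1+2\sqrt r)/\vartheta\le3\sqrt r$. $\square$

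With a sufficiently large absolute constant $C_0$, define
$$q_0=\begin{cases}2&\text{if }d=2\text{ or }\rho=0,\\ \min\{d+1,\ C_0\sqrt d\ln d\}&\text{otherwise.}\end{cases}$$

**Lemma 6.** *Every chain with $\|Fp_k\|\le G$ for all $k$ satisfies*
$$\sum_{k=1}^N\Delta_{k-1,k}\le CG^2N^{1-2/q_0},$$
*where $C$ depends only on $d$ and $\rho$.*

**Proof.** After translating and rescaling, assume that $f(0)=0$ and $G=1$. Then $\|p_k\|\le1/m$ and $|\Delta_{jk}|\le4/m$. If $\rho=0$, then $\Delta_{jk}=\|p_k\|^2-\|p_j\|^2$ and the sum telescopes. Theorem 1 with $r=2d+2$ gives the estimate with $C_0\sqrt d\ln d$ in place of $q_0$. Two estimates remain.

**Claim 1.** *The sum is at most $CN^{1-2/(d+1)}$.*

Write $\Delta_k=\Delta_{k-1,k}$, and fix $0<\delta\le4/m$. Call $k$ large if $\Delta_k\ge\delta$. Cover the ball of radius $1/m$ by $C\delta^{-d/2}$ cubes of diameter $\eta=\sqrt{m\delta}/10$.

Suppose that $k<l$ are large, and that $p_{k-1}$ and $p_{l-1}$ lie in one cube with center $z$. The chain property and monotonicity give
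$$\langle Fp_k,p_{l-1}-p_{k-1}\rangle\ge\langle Fp_k,p_k-p_{k-1}\rangle\ge\Delta_k/2.$$
By (1) and (3), $\|Fp_k-Fz\|\le2\sqrt{\Delta_k/m}+2\eta$. Therefore
$$\langle Fz,p_{l-1}-p_{k-1}\rangle\ge\Delta_k/2-2\eta\sqrt{\Delta_k/m}-2\eta^2\ge\delta/4.$$
The functional $\langle Fz,\cdot\rangle$ varies by at most $C\eta$ on the cube. So each cube accounts for at most $C\delta^{-1/2}$ large indices, and there are at most $C\delta^{-(d+1)/2}$ in all. Thus the $i$th largest $\Delta_k$ is at most $Ci^{-2/(d+1)}$. Summing over $i$ proves the claim.

**Claim 2.** *If $d=2$, the sum is at most $C$.*

If $p_k=0$, the chain property and (1) force all earlier points to vanish. At the cost of one term, we may assume that no point vanishes.

For $j<k$ we have $\langle Fp_j,p_k\rangle>0$, and the angle between $Fp_j$ and $p_j$ is at most $\arcsin\rho$. So the angle between $p_j$ and $p_k$ is at most $\pi/2+\arcsin\rho<\pi$. Hence there are at most $C$ open half-planes, bounded by lines through the origin, such that any two chain points lie together in one of them. It suffices to bound the sum for the subchain in one such half-plane.

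After a rotation, write its points as $x=e^{\sigma+i\phi}$ with $|\phi|<\pi/2$. Suppose first that $f$ is smooth. Then
$$\langle Fx,dx\rangle=\langle Fx,x\rangle(d\sigma-\psi\,d\phi),\qquad\psi=-\frac{\langle Fx,ix\rangle}{\langle Fx,x\rangle}.$$
By (1), both $|\psi|$ and $|\partial_\sigma\psi|$ are at most $C$. Let $V(\sigma,\phi)$ be the value at angle zero of the solution of $d\sigma/d\phi=\psi$ through $(\sigma,\phi)$. Then
$$dV=V_\sigma(d\sigma-\psi\,d\phi),\qquad|V-\sigma|\le C,\qquad|\ln V_\sigma|\le C.$$
Consequently, $U=e^{2V}$ satisfies $0<U(x)\le C\|x\|^2$ and $\nabla U=wF$, with a scalar function $w$ taking values in $[1/C,C]$. For $j<k$ and $0\le s\le1$,
$$\langle F(p_j+s(p_k-p_j)),p_k-p_j\rangle\ge e_{jk}+ms\|p_k-p_j\|^2\ge0.$$
Integrating and using (3), we get $U(p_k)-U(p_j)\ge\Delta_{jk}/C$. These inequalities telescope.

For general $f$, construct $U$ from mollifications of $f$, shifted to vanish at zero. They are $\rho$-Lipschitz and converge uniformly to $f$. The constants are unchanged, and each of the finitely many inequalities acquires an error that tends to zero. $\square$

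To pass from chains to Algorithm 1, put
$$\delta(n)=n^{-1}\min_{i\le n}\alpha_i.$$
Let $s(n)$ be the least integer $s\ge n$ such that $\alpha_i\le\delta(n)^2/n$ for all $i\ge s$. Let $\Phi(n)$ be the least integer $t\ge2s(n)$ such that $\sum_{i=s(n)}^{t-1}\alpha_i\ge\ln n$. The function $\Phi$ is nondecreasing and depends only on $\{\alpha_n\}$. For $\alpha_n=1/(n+1)$, it satisfies $\Phi(n)\le(n+1)^6$.

**Theorem 2.** *Assume Conditions 1–3. If $n_k\ge\Phi(n_{k-1})$ for $1\le k\le N$, the iterates of Algorithm 1 satisfy*
$$\sum_{k=1}^N\|x_{n_k}-x_{n_{k-1}}\|^2\le CN^{1-2/q_0},\tag{5}$$
*where $C$ depends only on $d,\rho,L,\lambda_1,\mu,a,b$. In particular, $q(d,\rho)\le q_0$.*

**Proof.** The positive constants $c,C,C_1$ depend only on the listed quantities. Call $n$ regular if $\lambda_{n+1}\ge\sqrt\mu\,\lambda_n$. By Lemma 4, at most $C$ indices are irregular, and $\|z_n-y_n\|^2\le\mu\|x_n-y_n\|^2$ at regular indices. We always have $(x_n-z_n)/\lambda_n\in(A+B)y_n$ and, for every $v$,
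$$\|z_n-v\|^2=\|x_n-v\|^2-\|x_n-y_n\|^2+\|z_n-y_n\|^2-2\langle x_n-z_n,y_n-v\rangle.\tag{6}$$

**Claim 1.** *All $x_n,y_n,z_n,Sz_n$ lie in a closed ball $\mathbb B$ of radius $C$ about $p$.*

Nonexpansiveness of the resolvent and Lipschitz continuity of $A$ give $\|y_n-p\|+\|z_n-p\|\le C\|x_n-p\|$. At regular indices, (6) gives $\|z_n-p\|\le\|x_n-p\|$. Also, $\|f(x_n)-p\|\le\rho\|x_n-p\|+1$. Hence $\max\{\|x_n-p\|,1/m\}$ does not increase at a regular index, and grows by a factor of at most $C$ at an irregular one. This proves the claim.

For $\delta>0$, let $Z(\delta)$ consist of the points $v\in\mathbb B$ for which $\|v-Sv\|\le\delta$ and $(A+B)v$ contains a vector of norm at most $\delta$. Let $W(\delta)$ be its closed convex hull, which contains $p$. Define $r_n\geq0$ by
$$r_n^2=\|x_n-y_n\|^2+\|x_n-Sz_n\|^2.$$

**Claim 2.** *If $n$ is regular, $0<\delta\le1$, $v\in W(\delta)$ and $u=p_{W(\delta)}$, then*
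$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-cr_n^2-2\alpha_n\langle Fx_n,x_n-v\rangle+C(\delta+\alpha_n^2),\tag{7}$$
$$\langle Fu,x_n-u\rangle\ge-Cr_n/\delta.\tag{8}$$

First let $v\in Z(\delta)$. By (6), monotonicity, and $\|Sz_n-v\|\le\|z_n-v\|+\delta$,
$$\|Sz_n-v\|^2\le\|x_n-v\|^2-(1-\mu)\|x_n-y_n\|^2+C\delta.$$
For $t_n=(1-\beta_n)x_n+\beta_nSz_n$, it follows that
$$\|t_n-v\|^2\le\|x_n-v\|^2-a\min\{1-\mu,1-b\}\,r_n^2+C\delta.$$
Since $x_{n+1}=t_n-\alpha_nFx_n$ and $\|t_n-x_n\|\le r_n$, Young's inequality gives (7). After $\|v\|^2$ is cancelled, (7) is affine in $v$, so it extends to $W(\delta)$.

Next, $\|y_n-Sy_n\|\le3r_n$ and $\|x_n-z_n\|\le2r_n$. So there is $C_1$ such that $y_n\in Z(\delta)$ whenever $C_1r_n\le\delta$. In that case, (8) follows from (2). Otherwise it follows from boundedness.

Put $\delta_k=\delta(n_k)$ and $p_k=p_{W(\delta_k)}$. These points form a chain in $\mathbb B$. Write $\Delta_k=\Delta_{k-1,k}$.

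**Claim 3.** *If all indices in $[n_{k-1},n_k)$ are regular, then $\|x_{n_k}-p_k\|^2\le C(\Delta_k+n_{k-1}^{-m})$.*

Let $u=p_{k-1}$ and $v=p_k$. By (1), (3) and (8),
$$\begin{aligned}\langle Fx_n,x_n-v\rangle&=\langle Fx_n-Fv,x_n-v\rangle+\langle Fv-Fu,x_n-v\rangle+\langle Fu,x_n-u\rangle-e_{k-1,k}\\&\ge\tfrac m2\|x_n-v\|^2-C\Delta_k-Cr_n/\delta_{k-1}.\end{aligned}$$
Insert this in (7), and use Young's inequality on the term containing $r_n$. We obtain
$$\|x_{n+1}-v\|^2\le(1-m\alpha_n)\|x_n-v\|^2+C\big(\alpha_n\Delta_k+\delta_k+\alpha_n^2/\delta_{k-1}^2\big).$$
For $s(n_{k-1})\le n<n_k$, both $\delta_k$ and $\alpha_n^2/\delta_{k-1}^2$ are at most $\alpha_n/n_{k-1}$. The product of the factors $1-m\alpha_n$ over this range is at most $n_{k-1}^{-m}$. Iterating proves the claim.

Claim 3 applies to all but at most $C$ values of $k$, and $n_k\ge2^k$. With Claim 1 and (3), it bounds the left side of (5) by $C(1+\sum_k\Delta_k)$. Lemma 6 now gives (5).

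Finally, read Algorithm 1 at the indices $1,\Phi(1),\Phi(\Phi(1)),\dots$. This is a stable method, and (5) applies to all its subsequences. If it makes $N$ jumps of size $\varepsilon$, then $N\varepsilon^2\le CN^{1-2/q_0}$. Hence $N\le C\varepsilon^{-q_0}$. $\square$

## 4. Examples and Applications

We first show that every stable method can be made to follow a given chain.

**Lemma 7.** *Let $p_0,\dots,p_N$ be a chain with $\|p_k\|\le1$, $\|Fp_k\|\le1$ and $\|p_k-p_{k-1}\|\ge2\varepsilon$. Every stable method makes $N$ jumps of size $\varepsilon$ on some problem $(0,0,S,f,0)\in\mathcal P(d,\rho)$.*

**Proof.** Let $W_k=\operatorname{conv}\{p_k,\dots,p_N\}$. By (2), $p_{W_k}=p_k$. With weights $\eta_k\in(0,1)$ to be chosen, define
$$S_0=P_{W_0},\qquad S_k=(1-\eta_k)S_{k-1}+\eta_kP_{W_k}.$$
A strict convex combination of nonexpansive maps with a common fixed point fixes exactly their common fixed points. Thus $Fix(S_k)=W_k$. All these maps take values in $W_0$, so $\|S_k-S_{k-1}\|_\infty\le2\eta_k$.

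For $S_k$, the output converges to $p_k$. Choose $n_k>n_{k-1}$ at which its distance from $p_k$ is less than $\varepsilon/2$. By stability, a sufficiently small $\eta_{k+1}$ preserves this strict inequality and all the earlier ones. Take $S=S_N$. $\square$

Let $K$ be a skew-symmetric operator on $\mathbb R^{d-1}$ with $\|K\|\le\rho/\sqrt{1-\rho^2}$. Put
$$\omega(y,y')=\langle Ky,y'\rangle,\qquad f=\rho^2I+(1-\rho^2)(K\oplus0).$$
The linear map $f$ satisfies $\|f\|^2\le\rho^4+(1-\rho^2)^2\|K\|^2\le\rho^2$.

**Lemma 8.** *Suppose that $y_k\in\mathbb R^{d-1}$ and $h_k\in\mathbb R$ satisfy $\|y_k\|,|h_k|\le M$ and*
$$D_{jk}:=h_k-h_j-\omega(y_j,y_k)\ge\|y_k-y_j\|^2\qquad(j<k).\tag{9}$$
*There is $\tau>0$, depending only on $M$ and $\rho$, such that the points*
$$p_k=(\tau y_k,\zeta_k),\qquad\zeta_k=\big(\tfrac1{16}+\tau^2(2h_k-\|y_k\|^2)\big)^{1/2},$$
*form a chain with $\|p_k\|\le1/2$ and $\|Fp_k\|\le1$.*

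**Proof.** Since $\|p_k\|^2=1/16+2\tau^2h_k$, the norm bounds hold for small $\tau$. Moreover,
$$\langle Fp_j,p_k-p_j\rangle=(1-\rho^2)\big(\tau^2D_{jk}-\tfrac12\|p_k-p_j\|^2\big).$$
Let $C$ depend on $M$ and $\rho$. We have $D_{jk}\le C$ and $\omega(y_j,y_k)=\omega(y_j,y_k-y_j)$, so (9) gives $|h_k-h_j|\le C\sqrt{D_{jk}}$. For small $\tau$, it follows that $|\zeta_k-\zeta_j|\le C\tau^2\sqrt{D_{jk}}$. Hence $\|p_k-p_j\|^2\le2\tau^2D_{jk}$ when $\tau$ is small enough. $\square$

Consequently, if uniformly bounded data satisfying (9) have $N_n$ consecutive $y$-increments of norm at least $\varepsilon_n\to0$, then
$$q(d,\rho)\ge\limsup_n\frac{\ln N_n}{\ln(1/\varepsilon_n)}.\tag{10}$$
Examples pass to higher dimensions by adding zero coordinates to $y$.

We shall also use an identity. For an absolutely summable sequence $(w_i)$, set
$$y=\sum_iw_i,\qquad h=\sum_{i<l}\omega(w_i,w_l).\tag{11}$$
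For two such sequences, bilinearity and skew-symmetry give
$$h'-h-\omega(y,y')=-\sum_i\omega(w_i,w'_i)+\sum_{i<l}\omega(w'_i-w_i,\ w_l+w'_l).\tag{12}$$

**Example 1.** Let $d=2$ and $K=0$. For $0\le k\le N$, take $y_k=(-1)^k/(2\sqrt N)$ and $h_k=k/N$. Then (9) holds, and (10) gives $q(d,\rho)\ge2$ for all $d\ge2$.

**Example 2.** Let $d=3$. Identify $\mathbb R^2$ with $\mathbb C$, and take $Ky=\mathrm i\rho y$. Put
$$\theta=1+\frac\rho{100},\qquad a_j=\frac1{10}\Big(\frac\theta{400}\Big)^{j/2},\qquad w_j(s)=a_je^{-\mathrm i400^js}\qquad(j\ge0).$$
For $s\in[0,1]$, define $y(s)$ and $h(s)$ by (11), and then add $s$ to $h(s)$. Both functions are bounded and continuous. We have $\sum_{l>j}a_l\le a_j/18$, and the numbers $400^ja_j$ increase by factors of at least $20$.

Let $t=s'-s>0$. Choose $n$ with $400^{-n-1}<t\le400^{-n}$, and put $X=\theta^{n+1}t$. Then
$$t+\rho\sum_{j\le n}a_j^2400^jt=X,\qquad\sum_{j>n}a_j^2\le\frac X{99},\qquad\max\{400^na_nt,\ a_{n+1}\}\le\frac{\sqrt X}{10}.$$
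Since $\sin x\ge x/2$ on $[0,1]$, identity (12) yields
$$\begin{aligned}h(s')-h(s)-\omega(y(s),y(s'))&\ge t+\rho\sum_ja_j^2\sin(400^jt)-\frac\rho9\sum_ja_j^2\min\{2,400^jt\}\\&\ge\frac X2-\frac X{99}-\frac19\Big(X+\frac{2X}{99}\Big)\ge\frac X3.\end{aligned}$$
On the other hand,
$$|y(s')-y(s)|\le\tfrac{20}{19}\,400^na_nt+\tfrac{19}9\,a_{n+1}\le\sqrt X/3.$$
So every increasing sample of this curve satisfies (9). When $t=400^{-n}$,
$$|y(s')-y(s)|\ge\big(2\sin\tfrac12-\tfrac1{19}-\tfrac19\big)a_n\ge a_n/2.\tag{13}$$
Using $400^n$ equal steps in (10), we find that for all $d\ge3$,
$$q(d,\rho)\ge\frac{2\ln400}{\ln400-\ln\theta}\ge2+\frac\rho{400}.$$

**Example 3.** Order the leaves of a binary tree of depth $\ell\ge1$ from left to right. For a leaf $j$, let $\xi_j$ and $\eta_j$ be the indicator vectors of the nodes where its path turns left and right, respectively. Then $\langle\xi_j,\eta_k\rangle$ is one if $j<k$ and zero otherwise. Also, $\|\xi_j\|^2+\|\eta_j\|^2=\ell$.

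By Lemma 2, we may move these vectors to dimension $O(\ell^3)$ while changing inner products and squared norms by at most $1/4$. Having done so, put $v_j=(\xi_j,\eta_j)$ and
$$\omega_0((\xi,\eta),(\xi',\eta'))=\langle\xi,\eta'\rangle-\langle\eta,\xi'\rangle.$$
The form $\omega_0$ has norm one, and
$$\|v_j\|^2\le2\ell,\qquad\tfrac12\le\omega_0(v_j,v_k)\le\tfrac32\quad(j<k).$$
Assume that $36\ell\le\rho/\sqrt{1-\rho^2}$, and take $\omega=-36\ell\,\omega_0$.

Order the words $(j_0,\dots,j_{n-1})$ of leaves lexicographically. For each word, use (11) with $w_i=30^{-i}v_{j_i}$. The resulting data are bounded independently of $n$. Suppose that two words first differ at position $i$, with $j_i<j'_i$. By (12),
$$h'-h-\omega(y,y')\ge\frac{36\ell}{900^{i}}\Big(\frac12-\frac3{2\cdot899}-\frac6{29}\cdot\frac{900}{899}\Big)\ge\frac{9\ell}{900^{i}}.$$
Since $\|y'-y\|^2\le8\ell(30/29)^2\,900^{-i}$, condition (9) holds. Furthermore,
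$$\sqrt{2\ell}\,\|y'-y\|\ge\omega_0(v_{j_i},y'-y)\ge30^{-i}\Big(\frac12-\frac3{29}\Big)\ge\frac{30^{-n}}3.$$
There are $2^{\ell n}$ words. For an absolute constant $C$ and all $d\ge C\ell^3$, inequality (10) therefore gives
$$q(d,\rho)\ge\frac{\ell\ln2}{\ln30}\ge\frac\ell5.$$

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, for all $d\ge2$ and $\rho\in[0,1)$,*
$$c_0\min\{d^{1/3},(1-\rho)^{-1/2}\}\le q(d,\rho)\le\min\{d+1,\ C_0\sqrt d\ln d\}.$$
*Moreover, $q(d,\rho)=2$ if $d=2$ or $\rho=0$, and $q(d,\rho)\ge2+\rho/400$ if $d\ge3$. The lower bounds hold already for $A=B=0$ and linear $f$.*

**Proof.** Let $Y=\min\{d^{1/3},(1-\rho)^{-1/2}\}$. If $Y$ exceeds a sufficiently large absolute constant, Example 3 applies with $\ell=\lfloor cY\rfloor$ for a small absolute $c>0$. Otherwise Example 1 gives the first inequality. The other assertions follow from Theorem 2 and Examples 1 and 2. $\square$

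The first application is a rate of metastability. It concerns the whole sequence of Algorithm 1.

**Corollary 1.** *Assume Conditions 1–3. Let $\varepsilon\in(0,1]$, and let $g:\mathbb N\to\mathbb N$ satisfy $g(n)\ge n$. There is $k\le C\varepsilon^{-q_0}$ such that $n=(\Phi\circ g)^k(1)$ satisfies*
$$\|x_i-x_j\|\le\varepsilon\quad\text{for all }i,j\in[n,g(n)].$$
*The constant $C$ depends on the same quantities as in Theorem 2.*

**Proof.** Put $\nu_k=(\Phi\circ g)^k(1)$, and suppose that the conclusion fails for $k=1,\dots,N$. Starting from $n_0=1$, we can choose $n_k\in[\nu_k,g(\nu_k)]$ with $\|x_{n_k}-x_{n_{k-1}}\|>\varepsilon/2$. Then $n_k\ge\Phi(n_{k-1})$, and (5) bounds $N$. $\square$

The second application concerns Moudafi's implicit curve
$$x_t=tf(x_t)+(1-t)Sx_t,\qquad0<t<1.$$
Its quadratic variation is the supremum of $\sum_k\|x_{t_k}-x_{t_{k-1}}\|^2$ over finite decreasing sequences $(t_k)$.

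**Corollary 2.** *Let $S$ be nonexpansive with a fixed point, and let $f$ be a $\rho$-contraction. In $\mathbb R^2$, the implicit curve has finite quadratic variation. In $\mathbb R^3$, for every $\rho\in(0,1)$, there are such maps, with $f$ linear, for which the quadratic variation is infinite.*

**Proof.** With $\sigma=(1-t)/t$, we have $Fx_t=-\sigma(I-S)x_t$. Let $t'<t$, and let $\sigma'>\sigma$ correspond to $t'$. Monotonicity of $I-S$ and of $F$ gives
$$\frac{\langle Fx_t,x_{t'}-x_t\rangle}\sigma\ge\frac{\langle Fx_{t'},x_{t'}-x_t\rangle}{\sigma'}\ge\frac{\langle Fx_t,x_{t'}-x_t\rangle}{\sigma'}.$$
Hence every decreasing sample is a chain. For $p\in Fix(S)$, we also have $\langle Fx_t,x_t-p\rangle\le0$, so $\|x_t-p\|\le\|Fp\|/m$. Lemma 6 and (3) prove the planar assertion.

For the second assertion, lift the curve of Example 2 to a curve $p(s)$ by Lemma 8. By (13), its quadratic variation is infinite on every subinterval, since $400^na_n^2\to\infty$. Choose $s_k\uparrow1$ so that $p_k=p(s_k)$ satisfies $\sum_k\|p_k-p_{k-1}\|^2=\infty$.

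Repeat the construction of Lemma 7 indefinitely, with $W_k=\overline{\operatorname{conv}}\{p_j:j\ge k\}$, tolerances $2^{-k}$ and weights $\eta_k\le2^{-k}$. This is possible for two reasons. The implicit curve of $S_k$ converges to $p_k$ as $t\to0$ [3], and a uniform change of size $\eta$ in $S$ moves $x_t$ by at most $\eta/(mt)$.

The maps $S_k$ converge uniformly to a nonexpansive map that fixes $p(1)$. Its implicit curve satisfies $\|x_{t_k}-p_k\|\le2^{-k}$ along a decreasing sequence $(t_k)$. So its quadratic variation is infinite. $\square$

## 5. Conclusions

For $d\ge2$, a stable method with a quadratic jump bound exists exactly when $d=2$ or $\rho=0$. In every fixed dimension, the algorithm of [1] has a polynomial jump bound along sparse indices. Its exponent is bounded independently of $\rho$, although the constant factor depends on $\rho$. We claim no jump bound for the unsampled sequence; Corollary 1 is what we prove for it.

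We have not determined the exact exponent for $d\ge3$ and $\rho>0$. For instance, our bounds give only $2+\rho/400\le q(3,\rho)\le4$. The gap between $d^{1/3}$ and $d^{1/2}\ln d$ also remains. It parallels the gap between $\log^2N$ and $\log^3N$ left in [17] for the approximate rank of the $N\times N$ triangular matrix.

## References

1. Suparatulatorn, R.; Khemphet, A. Tseng type methods for inclusion and fixed point problems with applications. *Mathematics* **2019**, *7*, 1175.
2. Tseng, P. A modified forward–backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
3. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
4. Gibali, A.; Thong, D.V. Tseng type methods for solving inclusion problems and its applications. *Calcolo* **2018**, *55*, 49.
5. Neumann, E. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* **2015**, *11*(4).
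6. Kohlenbach, U.; Safarik, P. Fluctuations, effective learnability and metastability in analysis. *Ann. Pure Appl. Logic* **2014**, *165*, 266–304.
7. Kohlenbach, U. On quantitative versions of theorems due to F.E. Browder and R. Wittmann. *Adv. Math.* **2011**, *226*, 2764–2795.
8. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, **2020**.
9. Körnlein, D. Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517, **2016**.
10. Kohlenbach, U.; Pinto, P. Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981, **2021**.
11. Feischl, M. Inf-sup stability implies quasi-orthogonality. *Math. Comp.* **2022**, *91*, 2059–2094.
12. Gantumur, T. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265, **2026**.
13. Feischl, M.; Niederkofler, D. Quasi-orthogonality is a geometric property. arXiv:2611.25919, **2026**.
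14. Kwapień, S.; Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.* **1970**, *34*, 43–68.
15. Kozhevnikov, A. Propriétés métriques des ensembles de niveau des applications différentiables sur les groupes de Carnot. Ph.D. Thesis, Université Paris-Sud, 2015.
16. Antonelli, G.; Young, R. Vertical curves and vertical fibers in the Heisenberg group. Preprint, **2024**.
17. Alon, N.; Lee, T.; Shraibman, A.; Vempala, S. The approximate rank of a matrix and its algorithmic applications. In Proceedings of the 45th ACM Symposium on Theory of Computing, 2013; pp. 675–684.
18. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*, 2nd ed.; Cambridge University Press: Cambridge, UK, 1952.
19. Johnson, W.B.; Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **1984**, *26*, 189–206.
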